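\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of Consensus for Second-Order Agents on the Alternating Ring Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns $n=2m\ge 6$ identical damped double integrators on a ring whose unit-weight links are alternately one-way and two-way. Parsegov and Chebotarev showed that these agents reach consensus for every such $n$ if the damping coefficient satisfies $\gamma>\sqrt{6/7}$. We prove this using only a scalar differential equation and an elementary inequality for complex numbers. The proof also covers $\gamma=\sqrt{6/7}$. For each smaller positive $\gamma$, we show that consensus fails on all sufficiently long rings.
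\end{abstract}

\section{Introduction}
Agents that steer toward their neighbors need not come to an agreement if they have inertia. When some of the links are one-way, a disturbance can grow as it travels around a cycle of the network, and friction is needed to suppress it. A natural design question is how much friction suffices for all networks of a given pattern, whatever their size.

Rings are the usual test case. The one-way ring is the topology of cyclic pursuit; see \cite{Marshall2004} and, for a hierarchical version, \cite{Smith2005}. Agaev and Chebotarev \cite{Agaev2010} expressed the Laplacian characteristic polynomial of a ring with both one-way and two-way links through Chebyshev polynomials. Spectral information of this kind is converted into consensus conditions by the criterion of Polyak and Tsypkin \cite{Polyak1996}; see also \cite{Hara2014,LiDuan2017}. Parsegov and Chebotarev \cite{Parsegov2018} combined these tools for the ring in which the two kinds of links alternate, and obtained the sufficient condition $\gamma>\sqrt{6/7}$ on the damping. Their argument places the Laplacian spectrum on Cassini ovals, intersects the ovals with a parabola, and examines the resulting cubic equation. It is the only earlier proof known to us. The spectral-curve method is extended to other regular rings in \cite{Parsegov2023}, of which we have consulted only the abstract.

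Here we prove the theorem of \cite{Parsegov2018} directly from the equations of motion. On this ring, the trajectory of one agent determines all the others by differentiation, and it satisfies a scalar equation with constant coefficients. A single estimate then locates the roots of that equation. The only outside fact used is the form of the solutions of such an equation.

Several ingredients have precedents. Following a signal around a ring and comparing the gain of one cell with unity is standard in the study of vehicle strings \cite{Peters2016,Molnar2022}. Our characteristic polynomial is that of \cite[Theorem~4]{Agaev2010} composed with the agent's polynomial, as in \cite{Polyak1996,Parsegov2018}, although we derive it from scratch. What we add is the estimate of Lemma~\ref{lem:ineq}, which replaces the geometric analysis, and its combination with elimination in the time domain, which makes the graph-theoretic and consensus-region lemmas unnecessary.

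Section~II fixes the notation, and Section~III describes the model. The proofs are in Section~IV. A comparison with published numerical data and a summary close the note.

\section{Notations}
We use the following conventions:
\begin{itemize}
\item $j$ is the imaginary unit, and $\bar z$ is the conjugate of $z$;
\item agent indices are taken modulo $n$, so that $x_0=x_n$;
\item $D=d/dt$, and $Q(D)$ is the differential operator associated with a polynomial $Q$.
\end{itemize}

\section{Preliminaries and Problem Statement}
Let $n=2m$ with $m\ge3$, and let $\gamma>0$. Agent $i$ has position $x_i(t)\in\mathbb R$ and velocity $v_i=\dot x_i$. The closed-loop system of \cite{Parsegov2018} is
\begin{equation}\label{eq:sys}
\ddot x_i+\gamma\dot x_i=
\begin{cases}
x_{i+1}+x_{i-1}-2x_i, & i \text{ odd},\\
x_{i-1}-x_i, & i \text{ even}.
\end{cases}
\end{equation}
Its solutions are infinitely differentiable. The system \emph{reaches consensus} if every solution satisfies
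\begin{equation}\label{eq:cons}
x_i(t)-x_k(t)\to0,\qquad v_i(t)-v_k(t)\to0
\end{equation}
as $t\to\infty$, for all $i$ and $k$.

We need one textbook fact \cite[Ch.~3]{Coddington1955}: if $\chi$ is a nonconstant polynomial, each solution of $\chi(D)y=0$ is a linear combination of the functions $t^ke^{st}$, where $s$ is a root of $\chi$ and $k\ge0$ is less than its multiplicity. It has the following immediate consequence.

\begin{lemma}\label{lem:ode}
Suppose that $0$ is a simple root of $\chi$ and that all other roots have negative real parts. If $\chi(D)y=0$, then $y$ tends to a constant and each of $\dot y,\ddot y,\ldots$ tends to zero, exponentially fast as $t\to\infty$.
\end{lemma}

\section{Main Results}
We begin with the inequality that supplies the constants $6$ and $7$.

\begin{lemma}\label{lem:ineq}
For every $z=a+jb$ with real $a$ and $b$,
\[
|1+3z+z^2|^2\ge 1+2a^2+6a+7b^2 .
\]
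\end{lemma}
\begin{proof}
Put $w=z(3+z)$, so that $\re w=3a+a^2-b^2$. Conjugating a factor does not change the modulus, and the imaginary part of $\bar z(3+z)=3\bar z+|z|^2$ is $-3b$. Hence $|w|\ge3|b|$, and
\begin{align*}
|1+w|^2&=1+2\re w+|w|^2\\
&\ge1+6a+2a^2-2b^2+9b^2.\qedhere
\end{align*}
\end{proof}

The next statement contains Theorem~1 of \cite{Parsegov2018}.

\begin{theorem}\label{th:main}
Let $n=2m$, $m\ge3$, and $\gamma\ge\sqrt{6/7}$. Then system \eqref{eq:sys} reaches consensus. More precisely, along every solution the positions tend to a common constant and the velocities tend to zero, exponentially fast.
\end{theorem}
\begin{proof}
Define the polynomials
\[
\phi(s)=s^2+\gamma s,\qquad P=1+3\phi+\phi^2 .
\]
For even $i$, the equations of agents $i$ and $i-1$ read
\begin{equation}\label{eq:rec}
\begin{aligned}
x_{i-1}&=(1+\phi(D))\,x_i,\\
x_{i-2}&=(2+\phi(D))\,x_{i-1}-x_i=P(D)\,x_i .
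\end{aligned}
\end{equation}
After $m$ such steps we are back at agent $n$, so
\[
\chi(D)\,x_n=0,\qquad\text{where }\chi=P^m-1 .
\]

Since $\chi(s)=3m\gamma s+O(s^2)$, zero is a simple root of $\chi$. Let $s=\sigma+j\omega$ be any root with $\sigma\ge0$, and write $\phi(s)=a+jb$. Then
\[
a=\sigma^2+\gamma\sigma-\omega^2,\qquad b=(2\sigma+\gamma)\,\omega,
\]
whence
\[
6a+7b^2\ge6\gamma\sigma+(7\gamma^2-6)\,\omega^2\ge6\gamma\sigma .
\]
As $P(s)^m=1$, Lemma~\ref{lem:ineq} gives
\[
1=|P(s)|^2\ge1+2a^2+6\gamma\sigma .
\]
Thus $\sigma=a=0$, and then $\omega^2=-a=0$. So every nonzero root of $\chi$ has a negative real part.

By Lemma~\ref{lem:ode}, $x_n$ tends to a constant $c$ and its derivatives tend to zero, exponentially fast. Since $\phi(0)=0$ and $P(0)=1$, relations \eqref{eq:rec} express each $x_i$ as $x_n$ plus a linear combination of $\dot x_n,\ddot x_n,\ldots$ Hence $x_i\to c$ and $v_i\to0$ exponentially for every $i$.
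\end{proof}

This completes the proof of the consensus condition. The rest of the section is not needed for it.

\begin{remark}
In the variable $z$, the Cassini ovals of \cite{Parsegov2018} are the curve $|1+3z+z^2|=1$. Lemma~\ref{lem:ineq} shows at once that they lie in the parabolic region $7b^2\le-6a$. In \cite{Parsegov2018}, the ovals are instead intersected with a parabola, which leads to the cubic
\[
x^3+(6-2p)x^2+(p^2-6p+11)x+6-7p,\quad p=\gamma^2 .
\]
Negative roots are then excluded by appeal to the sign of the product of the roots. That sign alone does not rule out two negative roots, but the step can be completed by writing the cubic as $x(x+3-p)^2+2x+6-7p$. Even when shortened in this way, that route still needs the Laplacian characteristic polynomial, the equation of the ovals, and the consensus-region criterion. The proof above invokes none of them.
\end{remark}

The computations in \cite{Parsegov2018} suggest that $\sqrt{6/7}$ cannot be lowered. This is confirmed by a long-wave expansion, a familiar source of necessary conditions for periodic formations; see, e.g., \cite{Baldivieso2019}.

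\begin{theorem}\label{th:sharp}
If $0<\gamma<\sqrt{6/7}$, then system \eqref{eq:sys} with $n=2m$ fails to reach consensus for all sufficiently large $m$.
\end{theorem}
\begin{proof}
We have $P(s)=1+3\gamma s+(3+\gamma^2)s^2+O(s^3)$, so
\[
\log P(s)=3\gamma s+\tfrac12(6-7\gamma^2)s^2+O(s^3)
\]
near zero. By the inverse function theorem, for small real $\theta$ the equation $P(s)=e^{j\theta}$ has a root
\begin{equation}\label{eq:wave}
s=\frac{j\theta}{3\gamma}+\frac{6-7\gamma^2}{54\gamma^3}\,\theta^2+O(\theta^3).
\end{equation}
Take $\theta=2\pi/m$ with $m$ large; then $\re s>0$. The functions
\[
x_{n-2k}=e^{jk\theta}e^{st},\qquad x_{n-2k-1}=(1+\phi(s))\,x_{n-2k}
\]
are $m$-periodic in $k$ and satisfy \eqref{eq:rec}, so they form a complex solution of \eqref{eq:sys}. For this solution,
\[
|x_{n-2}-x_n|=|e^{j\theta}-1|\,e^{t\re s}\to\infty .
\]
Its real and imaginary parts are real solutions, and at least one of them violates \eqref{eq:cons}.
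\end{proof}

\section{Numerical Examples}
We ran no new simulations, but the results can be checked against the values reported in \cite{Parsegov2018}.

Expansion \eqref{eq:wave} holds for every $\gamma>0$. For $n=50$ and $\gamma=2$, its quadratic term gives
\[
\re s\approx-\frac{22}{432}\Bigl(\frac{2\pi}{25}\Bigr)^2\approx-0.0032 .
\]
This matches the value reported there for the largest real part of a nonzero closed-loop eigenvalue.

The critical dampings reported for $n=10$, $30$, and $60$ are $0.8195$, $0.9149$, and $0.9230$. They lie below $\sqrt{6/7}\approx0.9258$, in agreement with Theorem~\ref{th:main}. Theorem~\ref{th:sharp} shows that no smaller constant bounds them for all $n$.

\section{Conclusions}
For identical damped double integrators on the unit-weight alternating ring, the note establishes the following:
\begin{itemize}
\item the consensus theorem of \cite{Parsegov2018} follows from one elimination and one elementary inequality;
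\item consensus holds for every even $n\ge6$ if and only if $\gamma\ge\sqrt{6/7}$.
\end{itemize}

The elimination also applies to rings with longer two-way stretches between the one-way links. Treating them in the same manner would require an analogue of Lemma~\ref{lem:ineq} for polynomials of higher degree, which we have not pursued.

\end{document}
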